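# Short Proofs Linking Normalized Discounted Cumulative Gain to Top-$k$ Performance

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2021) justify Normalized Discounted Cumulative Gain (NDCG) as a metric for architecture rankers with a lower bound on the best score among a ranker's first $k$ choices. Their proof uses Bernoulli's inequality in the wrong direction, and we show that the bound is false for arbitrary relevance scores. For the clipped and scaled scores that their paper prescribes, we prove the bound exactly as stated, for every list length, budget and admissible NDCG level. The proof cuts each gain at one level and applies the rearrangement inequality to the two pieces. It also gives a sharp replacement that holds for all non-negative scores. Their companion theorem on expected NDCG follows from one conditioning argument, with two hypotheses removed.

## 1 Introduction

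In Neural Architecture Search (NAS), a *performance ranker* orders $n$ candidate architectures, and only the first $k$ are trained. The outcome is the best score among these, written TopK. A metric for rankers should therefore say something about TopK.

Zhang et al. (2021) give two such statements for NDCG. The main one, their Theorem 3.2, bounds TopK from below when NDCG is high. Its proof passes through two applications of Jensen's inequality, Riemann sums for the logarithmic integral, and a lemma proved by differentiating in $n$ and in $k$. Their Theorem 3.3 says that a better TopK raises the expected NDCG of a random ranker. Its proof uses factorial counts, Stirling's approximation and a derivative in a discrete parameter.

The first proof has a gap. Its last step (their Appendix D.1) uses $(1-x)^\nu\ge 1-\nu x$, whereas the reverse holds for $0<x,\nu<1$. Whether the theorem survives depends on which scores are allowed. Their main text asks only that scores lie in an interval $[0,S]$. **Under that reading the theorem is false, so we cannot prove it in that generality.** Their Appendix B.1.3 defines the scores by a formula that sends the worst fifth of the architectures to $0$ and the best to $S=20$. **Under that definition the theorem is true, and we prove it with no further restriction.**

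Our contributions are the following.

- We give an elementary proof of the main bound (Theorem 3.2). It needs neither the logarithmic integral nor any derivative computation.
- We prove the theorem on expected NDCG exactly, without assuming $n\gg k$ or that the thresholds are large (Theorem 3.3).
- For arbitrary scores, we refute the main bound and give a sharp replacement that increases with NDCG (Proposition 3.4 and Corollary B.1).

## 2 Related works

**NDCG as a metric in NAS.** NDCG is due to Järvelin & Kekäläinen (2002). After Zhang et al. (2021), it was used to assess architecture rankers by Mills et al. (2023) and Tybl & Neumann (2025). The two statements studied here and the weights $c_i$ come from Zhang et al. So do two ideas that we keep: comparing a ranking with the ideal one shifted by $k$ places, and using the symmetry of the first $k$ positions of a random ranking. We know of no other proof or correction of their theorems.

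**Theory of ranking metrics.** Y. Wang et al. (2013) study NDCG as the list grows, and Pu et al. (2026) transfer regret bounds between NDCG and other metrics. Karmaker & Feng (2022) compute the unconditional expected DCG of a random ranking. We combine the same use of linearity with a standard fact on order statistics: given the minimum of a uniform $k$-subset, its other elements form a uniform subset of the larger indices.

**Rearrangement and level sets.** The rearrangement inequality (Hardy et al., 1952, Theorem 368) states that $\sum a_ib_{\sigma(i)}\le\sum a_ib_i$ for non-increasing real sequences $a,b$ and any permutation $\sigma$. Z. Wang (2026) uses it to bound the NDCG attainable by a reranker. Our cut of the gains is a two-layer form of the classical level-set decomposition, which X. Wang et al. (2026) apply to worst-case NDCG loss.

## 3 NDCG: guarantees for top-$k$ performance

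### 3.1 Problem formulation

Number the architectures so that their relevance scores satisfy $r_1\ge\dots\ge r_n\ge0$, with $r_1>0$. A ranker produces a permutation $\pi$, where $\pi(i)$ is the architecture in position $i$. The budget is an integer $k$ with $1\le k\le n$.

### 3.2 Normalized Discounted Cumulative Gain

Put $g(s)=2^s-1$. Let $d_i=1/\log_2(i+1)$ for $1\le i\le n$, and **$d_i=0$ for $i>n$**. Sums without limits run over $1\le i\le n$. Then

$$\mathrm{NDCG}=\frac{\mathrm{DCG}}{\mathrm{IDCG}}=\frac{\sum d_i\,g(r_{\pi(i)})}{\sum d_i\,g(r_i)}.$$

Zhang et al. obtain the scores from the accuracies by

$$r_i=S\cdot\max\left(\frac{\mathrm{acc}_i-Q}{\max_j \mathrm{acc}_j-Q},\,0\right),\qquad S=20, \tag{1}$$

where $Q$ is the linearly interpolated 20% quantile of $\mathrm{acc}_1,\dots,\mathrm{acc}_n$. This quantile is at least the $\lceil n/5\rceil$-th smallest accuracy. Hence the scores (1) satisfy

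$$\text{at least } n/5 \text{ of the scores are zero,}\qquad\text{and}\qquad r_1\ge20. \tag{2}$$

We use nothing else about (1).

### 3.3 Theoretical analysis

**Definition 3.1.** The top-$k$ performance of a ranker is $\mathrm{TopK}=\max_{i\le k}r_{\pi(i)}$. A level $\nu\le1$ is *admissible* if $k>(n+1)-(n+1)^\nu$, which forces $\nu>0$. For such $\nu$, set

$$c_i=d_i-\frac{d_{i+k}}{\nu},\qquad h(\nu)=\nu\,\frac{\sum c_ir_i}{\sum c_i}.$$

Since $d_{i+k}=0$ for $i>n-k$, these are exactly the weights and the bound of Zhang et al. Our two theorems carry the same numbers as theirs.

**Theorem 3.2.** *Let the scores be given by (1), or more generally satisfy (2). If $\mathrm{NDCG}\ge\nu$ and $k>(n+1)-(n+1)^\nu$, then*

$$\mathrm{TopK}\ \ge\ \nu\,\frac{\sum c_ir_i}{\sum c_i}. \tag{3}$$

*The same holds without (2), on any scale, whenever at least $k$ scores are zero.*

For arbitrary scores, of which $N$ are positive, the proof gives (Corollary B.1)

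$$\mathrm{TopK}\ \ge\ H(\nu):=\frac{\sum(\nu d_i-d_{i+k})\,r_i}{\sum_{i\le N}(d_i-d_{i+k})}. \tag{4}$$

The numerator is again $\nu\sum c_ir_i$, so only the denominator differs from (3). The function $H$ is affine and increasing. Thus TopK always has a lower bound that grows with the admissible level $\nu$, which is the conclusion Zhang et al. draw from their theorem.

For the second theorem we follow their Appendix D.2. A random ranker is a uniform permutation conditioned on a lower bound $r_t$ for TopK, where $t\le n-k+1$.

**Theorem 3.3.** *Let $\pi$ be uniform and let the scores be arbitrary. If $t_1,t_2\le n-k+1$ and $r_{t_1}>r_{t_2}$, then*

$$\mathbb E[\mathrm{NDCG}\mid \mathrm{TopK}\ge r_{t_1}]\ >\ \mathbb E[\mathrm{NDCG}\mid \mathrm{TopK}\ge r_{t_2}].$$

The range of $t$ omits no conditioning event, since $\mathrm{TopK}\ge r_{n-k+1}$ always holds. The original hypotheses $n\gg k$ and $r_{t_1},r_{t_2}\ge\log_2(\frac1n\sum2^{r_i})$ are not needed.

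The last statement shows that Theorem 3.2 must restrict the scores.

**Proposition 3.4.** *Let $k<n$, let $\nu<1$ be admissible, and consider rankings with $\mathrm{NDCG}=\nu$.*

*(i) For each $N$ with $k<N\le n$, the ratio $H(\nu)/\mathrm{TopK}$ can be arbitrarily close to $1$.*

*(ii) For every such $n,k,\nu$, inequality (3) fails for some positive scores and some ranking.*

*(iii) If either half of (2) is dropped, (3) fails for some $n,k,\nu$.*

All proofs are in Appendix B.

## 4 Conclusion

Both links between NDCG and TopK come from looking at the best architecture selected. Cutting the gains at its score gives the lower bound, and conditioning on its index gives the statement on expectations. The first argument also shows that the clipping in (1), introduced to handle outliers, is part of what makes the bound true.

The admissibility condition remains demanding when $k\ll n$. For $n=15{,}625$ and $k=10$ it requires $\nu>0.9999$.

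## A Definitions of notations

| Symbol | Meaning |
|---|---|
| $T$ | $\mathrm{TopK}$ |
| $m$ | $n-k$, the number of architectures not selected |
| $N$ | number of positive scores |
| $\varepsilon$ | $1/\nu-1$ |
| $\Delta$ | $\varepsilon\sum_{i\le m}d_{i+k}$, the error term |
| $Z$ | $\sum_{i>N}c_i$, the total weight of the zero scores |
| $L_j$ | $d_1+\dots+d_j$ |

## B Proof of theorems in Section 3

Since $g$ is convex and $g(0)=0$, the ratio $g(s)/s$ increases on $s>0$.

### B.1 Proof of Theorem 3.2

*Proof.* We prove (3) up to the error $\Delta$, and then absorb this error in the weight $Z$ of the zero scores. All $c_i$ are positive by Lemma B.2(a) below.

**Cutting the gains.** Write $g(r_i)=u_i+v_i$, where $u_i=\min(g(r_i),g(T))$. Both pieces are non-negative and non-increasing in $i$. The piece $v$ vanishes on the $k$ selected architectures, so in DCG it meets only the discounts $d_{k+1},\dots,d_n$. Applying the rearrangement inequality to each piece gives

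$$\nu\sum d_i(u_i+v_i)\ \le\ \mathrm{DCG}\ \le\ \sum d_iu_i+\sum d_{i+k}v_i .$$

Hence

$$\nu\sum c_iv_i\ \le\ (1-\nu)\sum d_iu_i\ \le\ (1-\nu)\,g(T)\sum_{i\le N}d_i. \tag{5}$$

In particular $T>0$, since otherwise the right side is zero while $v_1>0$.

**From gains to scores.** Let $x_i=\max(r_i/T-1,0)$ and $y_i=v_i/g(T)$. As $g(s)/s$ increases, $x_i\le y_i$. Thus

$$\sum c_ix_i\le\theta\sum c_iy_i \tag{6}$$

holds with $\theta=1$. For any $\theta\in(0,1]$ satisfying (6), we combine $r_i/T\le1+x_i$ for $i\le N$ with (5) to get

$$\frac{\nu}{T}\sum c_ir_i\ \le\ \sum_{i\le N}\big(\nu c_i+\theta(1-\nu)d_i\big)\ \le\ \sum c_i-Z+\theta\Delta. \tag{7}$$

The last step uses $(1-\nu)d_i=(1-\nu)c_i+\varepsilon d_{i+k}$. So it suffices to have $\theta\Delta\le Z$.

**At least $k$ zero scores.** Each of the last $k$ weights satisfies $c_i=d_i\ge d_n$. Hence $Z\ge kd_n\ge\Delta$ by Lemma B.2(b), and $\theta=1$ works. This proves the last sentence of the theorem, and under (2) it covers every budget $k\le n/5$.

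**Fewer than $k$ zero scores.** Now every zero score has weight at least $d_n$, so (2) gives $Z\ge nd_n/5$. If $m\ge150$, then $\Delta\le Z$ by Lemma B.2(c), and $\theta=1$ works again.

Suppose $m<150$. Since $\Delta\le kd_n\le5Z$, it is enough to check (6) with $\theta=1/5$.

- If $T\ge8$, then for $r_i>T$ we have $y_i\ge2^{r_i-T}-1\ge x_iT\ln2\ge5x_i$.
- If $T<8$, then $g(T)\le32T$. Also $2^s-256\ge24000\,s$ for $s\ge20$. Therefore $y_1\ge(2^{r_1}-256)/(32T)\ge750\,x_1$. At most $m$ scores exceed $T$, so Lemma B.2(a) gives $\sum c_ix_i\le mc_1x_1\le c_1y_1/5$. ∎

**Corollary B.1.** *For arbitrary scores, if $\nu$ is admissible and $\mathrm{NDCG}\ge\nu$, then $\mathrm{TopK}\ge H(\nu)$. The function $H$ is strictly increasing.*

*Proof.* The first inequality of (7) with $\theta=1$ does not use (2), and $\nu c_i+(1-\nu)d_i=d_i-d_{i+k}$. The coefficient of $\nu$ in (4) is positive. ∎

**Lemma B.2.** *Let $\nu$ be admissible. Then (a) all $c_i$ are positive and $c_1\ge\dots\ge c_m$; (b) $\Delta\le kd_n$; (c) $\Delta\le nd_n/5$ if $m\ge150$.*

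*Proof.* For $i>m$ we have $c_i=d_i>0$, and $\Delta=0$ if $m=0$. So let $m\ge1$. Admissibility says that $(m+1)^{1+\varepsilon}<n+1$.

For $i\le m$, the ratio

$$\frac{d_i}{d_{i+k}}=1+\frac{\ln\big(1+k/(i+1)\big)}{\ln(i+1)}$$

decreases in $i$, and at $i=m$ it exceeds $1+\varepsilon=1/\nu$. Thus $c_i=d_{i+k}\,(d_i/d_{i+k}-1/\nu)$ is a product of two positive decreasing factors. This is (a).

From $(m+1)^\varepsilon\ge1+\varepsilon\ln(m+1)$ we get $\varepsilon(m+1)\ln(m+1)\le k$. Moreover $jd_j\le nd_n$ for $j\le n$, because $jd_j$ is $g(s)/s$ at $s=\log_2(j+1)$. Therefore

$$\Delta\ \le\ \frac{kd_n}{(m+1)\ln(m+1)}\sum_{i=1}^m\frac{m+k}{i+k}.$$

Each summand is at most $(m+1)/(i+1)$, and $\sum_{i=1}^m1/(i+1)\le\ln(m+1)$. This gives (b). Each summand is also at most $n/k$, so $\Delta\le nd_n/\ln(m+1)$. This gives (c), as $e^5<150$. ∎

### B.2 Proof of Theorem 3.3

*Proof.* The hypotheses force $k<n$. Let $a$ be the mean of $d_1,\dots,d_k$ and $b$ the mean of $d_{k+1},\dots,d_n$, so that $a>b$. Given the selected set $A=\{\pi(1),\dots,\pi(k)\}$, the orders inside and outside $A$ are uniform. Hence

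$$\mathbb E[\mathrm{DCG}\mid A]=b\sum g(r_i)+(a-b)\sum_{i\in A}g(r_i).$$

Let $M=\min A$, so that $T=r_M$. Each value $1,\dots,n-k+1$ of $M$ has positive probability. Given $M=j$, the rest of $A$ is a uniform $(k-1)$-subset of $\{j+1,\dots,n\}$. Thus

$$\mathbb E[\mathrm{DCG}\mid M=j]=b\sum g(r_i)+(a-b)\big(g(r_j)+(k-1)\bar g_j\big), \tag{8}$$

where $\bar g_j$ is the mean of $g(r_{j+1}),\dots,g(r_n)$, and $\bar g_n=0$.

Since $\bar g_j$ is non-increasing in $j$, a strictly larger $r_j$ makes (8) strictly larger. Lowering the threshold from $r_{t_1}$ to $r_{t_2}$ admits new values of $M$, among them $t_2$. Each new value gives a smaller (8) than every value already admitted, so the conditional mean of DCG strictly drops. Dividing by the constant IDCG completes the proof. ∎

### B.3 Proof of Proposition 3.4

*Proof.* Fix $N$ with $k<N\le n$, and put $y=\varepsilon L_N/c_1$. For $t>0$, take

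$$g(r_1)=(1+y)\,g(t),\qquad r_2=\dots=r_N=t,\qquad r_i=0\quad(i>N),$$

and $\pi=(2,\dots,k+1,1,k+2,\dots,n)$. Then $T=t$, and the choice of $y$ gives

$$\mathrm{NDCG}=\frac{L_N+d_{k+1}y}{L_N+d_1y}=\nu.$$

Let $x=r_1/t-1$. As $t\to0$ we have $x\to y$, so

$$\frac\nu T\sum c_ir_i=\nu\sum_{i\le N}c_i+\nu c_1x\ \longrightarrow\ B:=\sum_{i\le N}(d_i-d_{i+k}).$$

This proves (i).

Since $\sum c_i=L_k-\Delta$, we also have $h(\nu)/T\to B/(L_k-\Delta)$. For $N=n$ we have $B=L_k$, and $\Delta>0$. The limit exceeds $1$, which proves (ii).

For (iii), first take $n=5$, $N=4$, $k=3$ and $\nu=2/3$, which is admissible because $6^2>3^3$. One fifth of the scores are zero. Here $B=L_3-d_5$ and $\Delta=(d_4+d_5)/2>d_5$, so (3) fails for small $t$.

Next take $n=N=100$ and $k=1$. Choose $t$ so that $r_1=20$, and let $\nu\uparrow1$. Then $y\to0$, $t\to20$, and

$$\frac xy\ \to\ \frac{g(20)}{20\,g'(20)}=\frac{1-2^{-20}}{20\ln2}>\frac1{14}.$$

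We have $L_{100}\ge100\,d_{100}>14$ and $\sum c_i\le L_1=1$. So for $\nu$ close to $1$,

$$\frac{h(\nu)}T=\nu\left(1+\varepsilon\cdot\frac xy\cdot\frac{L_{100}}{\sum c_i}\right)>\nu(1+\varepsilon)=1.\qquad∎$$

**A counterexample with three architectures.** Take $r=(2,1,1)$, $\pi=(2,1,3)$, $k=1$ and $\nu=4/5$. This level is admissible because $4^4>3^5$. With $d=\log_32=0.6309\ldots$, the weights are $c=(1-\frac54d,\ d-\frac58,\ \frac12)$, and

$$\mathrm{NDCG}=\frac{3+6d}{7+2d}>0.82>\nu,\qquad h(\nu)=\frac45\left(1+\frac{8-10d}{7-2d}\right)>1.03>1=\mathrm{TopK}.$$

**Monotonicity of $h$.** Zhang et al. also assert that $h$ is increasing. This can fail even under (2). For $r=(20,0,\dots,0)$, $n=100$ and $k=1$,

$$h(\nu)=\frac{20\,\nu(\nu-d_2)}{1-(1-\nu)L_{100}},\qquad \frac{h'(1)}{h(1)}=1+\frac1{1-d_2}-L_{100}<0.$$

Corollary B.1 supplies the increasing bound in its place.
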